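# Mixing Points on a Circle with a Maxwell Demon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Put $n$ labeled dots on a circle, and let a move send one dot to a uniformly random point between its neighbors. We ask how fast the gaps can be mixed by a demon who watches the dots and picks the one to be moved, but has no say in where it lands. The answer is $\Theta(n\log n)$ moves, from every start. If the demon's choices may carry only $\beta n\log_2 n$ bits of information about the outcomes, for fixed $0\le\beta\le1$, the answer from the worst start is $n^{3-2\beta+o(1)}$. For equally spaced dots and fixed $1<\gamma<3$, we also find, to first order, the information needed to mix the positions themselves in $n^\gamma$ moves. The lower bounds combine path switching with a local form of Landauer's principle.

## 1 Introduction

A Gibbs sampler makes two random decisions at each step: which coordinate to update, and what value to give it. The second is dictated by the target distribution, but the first is ours. Most work on mixing takes it to be uniformly random or fixed in advance. It is natural to ask how much is gained by looking at the system before choosing, and how much information that gain requires.

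A good place to ask is the chain "$n$ dots on a circle" of Randall and Winkler [15], in which a random dot is moved to a uniform point between its neighbors. Its gaps form the heat conduction model of [5] on a ring. Randall and Winkler showed that the gaps mix in between order $n^3$ and order $n^3\log n$ moves. They set aside the positions of the dots, whose center of gravity mixes more slowly. On an interval the mixing time is $\Theta(n^3\log n)$ [14], and Caputo, Labbé and Lacoin [2] proved cutoff.

Two ways of going faster have been studied. One is to change the moves: Lei and Krauth [8] sample dots on a circle exactly with $O(n^2)$ local events of an event-chain algorithm. The other is to optimize a fixed order of updates. For the related shuffle by adjacent transpositions, Platnick and Anand [13] show that this gains only a constant factor.

Decisions that depend on the state appear in controlled random walks [1], stopping rules [9] and adaptive Gibbs samplers [7], and Ohzeki [11] interprets the acceptance step of a Monte Carlo algorithm as a Maxwell demon. We know of no earlier work that determines the mixing time of a Gibbs sampler as a function of the information used to choose its updates.

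Here we keep the moves of [15] and hand the choice of dot to a demon. We count moves only, and the demon may compute and toss coins for free. An unrestricted demon needs $\Theta(n\log n)$ moves from every start, for either gaps or positions. Now suppose that, once its coins are fixed, the demon can produce at most $n^{\beta n}$ different sequences of dots. For fixed $0\le\beta\le1$, we show that the optimal mixing time of the gaps, from the worst start, is
$$
\tau=n^{3-2\beta+o(1)} .
$$
From the best start it is $n^{2-2\beta+o(1)}$, for fixed $0<\beta\le\frac12$ (Theorems 1–3).

The center of gravity behaves differently. Start from equally spaced dots and allow $n^\gamma$ moves, where $1<\gamma<3$. The limiting distance of the positions from equilibrium then has no sharp threshold in $\beta$. It falls linearly from 1 to 0 as $\beta$ goes from $(3-\gamma)/2$ to $3(3-\gamma)/4$ (Theorem 4).

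Here is the picture behind the exponent. The demon gathers the empty space into a pulse about $\ell$ dots wide and drives it around the circle. Advancing the pulse by its own width takes about $\ell^3$ moves, so a lap takes $n\ell^2$. Dots in the pulse are $n/\ell$ apart and must be squeezed back to spacing 1. By Landauer's principle [6], this should cost $\log_2(n/\ell)$ bits per dot. Traveling pulses are also the predicted mechanism for very large currents in the uncontrolled model [10, 17]. Our task is to build a demon that wastes almost no information, and to show that no other scheme does better.

## 2 $n$ Dots and a Demon

We give the circle circumference $n$ and unroll it. A *configuration* is a nondecreasing real sequence $(x_k)_{k\in\mathbb Z}$ with $x_{k+n}=x_k+n$. Its *gaps* are $u_k=x_k-x_{k-1}$. A *move* of dot $k$ draws a uniform $\lambda\in[0,1]$ and replaces $x_k$ by $x_{k-1}+\lambda(x_{k+1}-x_{k-1})$; the periodic copies of the dot move with it. The *coincident* start has $x_0=\dots=x_{n-1}$, and the *equally spaced* start has $x_k=k$. Logarithms are natural unless marked.

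As in [15], the *reduced* state is the gap vector, and its stationary law $\pi$ is uniform on the simplex. The *unreduced* state also records $x_0$ modulo $n$. Under its stationary law $\pi^+$, this coordinate is uniform and independent of the gaps.

A *strategy* picks each dot as a function of the start, the past, and a private random *seed* independent of the $\lambda$'s. The sequence of dots picked is the *schedule*. For a given start, the *repertoire* of a strategy is the maximum, over seeds, of the number of schedules it can produce. Thus a repertoire of $2^b$ means that the seed and $b$ further bits determine the schedule. The chain of [15] has repertoire 1.

Let $\tau_x(\beta)$ be the least $T$ for which some $T$-move strategy from $x$, with repertoire at most $n^{\beta n}$, leaves the gaps within total variation distance $\frac14$ of $\pi$. We write $\beta=\infty$ for no restriction, and define $\tau_x^+(\beta)\ge\tau_x(\beta)$ in the same way for the unreduced state.

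A demon who finishes early, or gives up, spends the remaining moves on dot 1. Any positive number of such moves has the same effect in law as one move, and one move preserves $\pi$ and $\pi^+$. So it suffices to construct strategies that stop in time with good probability.

**Theorem 1.** *From every start there is a strategy that stops almost surely, with unreduced state distributed exactly as $\pi^+$. With probability at least $\frac34$ it stops within $Cn\log n$ moves, where $C$ is absolute. Hence $\tau_x^+(\infty)=O(n\log n)$ uniformly in $x$.*

*Proof.* We first describe a procedure, the *plow*, which will be used again later. Certain dots are called *posts*, and their positions are $p_0\le p_1\le\dots\le p_{q+1}$. The *window* of post $j$ is $[p_{j-1},p_{j+1}]$, and $s_j$ is its initial length. The two end posts stay at $z_0:=p_0$ and $z_{q+1}:=p_{q+1}$.

Between the ends lie intervals $I_1,\dots,I_q$, called *cells*. They are in increasing order, have disjoint interiors, and have length at most $\ell$. Let $z_j$ be the right end of $I_j$. Suppose that initially $p_j\le z_j+D$ for all $j$, where $D\ge\ell$.

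Fix an integer $r\ge2$ and put $e_{ij}=\ell\,2^{j-ri}$. The plow makes passes $i\in\mathbb Z$ in increasing order; only finitely many do anything. In pass $i$ it does the following for $j=1,\dots,q$ in turn.

* If $\ell\le e_{ij}<D$ and $p_j>z_j+e_{ij}$, it places post $j$ in $[z_j+e_{ij}/2,\ z_j+e_{ij}]$. This is an *ordinary* placement.
* If $2^{-r}\ell\le e_{ij}<\ell$ and $p_{j+1}\ge z_j$, it places post $j$ in $I_j$. This is a *final* placement.

Each post has at most $1+r^{-1}\log_2(D/\ell)$ ordinary placements, followed by at most one final placement.

**Lemma 1.** *At every placement the window contains the target interval and has length at most*
$$
z_{j+1}-z_{j-1}+\ell+2^{r+1}e_{ij}+s_j. \tag{1}
$$
*At the end, $p_j\le z_j$ for all $j$. If no post starts to the left of its cell, then every post receives a final placement, and $s_j$ may be dropped from (1).*

*Proof.* The rules ensure that after step $(i,j)$ we have $p_j\le z_j+e_{ij}$, and $p_j\le z_j$ if $e_{ij}<\ell$. So at step $(i,j)$ the left neighbor is at most $z_{j-1}+e_{ij}/2$, and at most $z_{j-1}$ if the placement is final. The condition for making the placement ensures that the right neighbor is at or beyond the right end of the target. Thus the window contains the target.

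From the previous pass, $p_{j+1}\le z_{j+1}+2^{r+1}e_{ij}$. If $j=1$ or post $j-1$ has already been placed, then $p_{j-1}\ge z_{j-1}-\ell$. Otherwise post $j-1$ is where it started. Post $j+1$ has so far moved only to the left and is still at least $z_j$, so in this case $p_{j-1}\ge z_j-s_j$. This gives (1).

Finally, no placement puts a post to the left of its cell, which gives the last assertion. ∎

For Theorem 1, every dot is a post, the ends are dots $0$ and $n$, and we take $\ell=1$, $r=2$, $D=n$. To place a dot, we move it until it lands in the target. It is then uniform there, independently of the past. By (1), the ordinary placements of dot $j$ take $O(z_{j+1}-z_{j-1}+s_j+\log n)$ moves in expectation. These sum to $O(n\log n)$.

We first randomize dot 0, starting from $x_0=0$, say. Plow with cells $I_j=x_0+[(j-1)/4,\,j/4]$. The final placements take $O(n)$ expected moves, and afterwards the window of dot 0 contains $[x_0-3n/4,\,x_0]$. Toss a fair coin. On heads, place dot 0 in $[-n/2,0]$. On tails, place it in $[-n/2,-n/4]$, plow in the same way again, and place it in $[-n,-n/2]$. Dot 0 is now uniform on the circle. We never move it again, and we measure positions from it.

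Next use the seed to draw the order statistics $y_1<\dots<y_{n-1}$ of $n-1$ uniform points in $[0,n]$. Let $I_j$ be the largest dyadic interval of length at most 1 that contains $y_j$ and no other of these points. Every point of $\prod_j I_j$ produces the same cells. Hence, given the cells, $y$ is uniform on $\prod_jI_j$.

Run the mirror image of the plow with these cells, so that no dot is to the left of its cell. Then run the plow itself. The dots end up independent and uniform in their cells, so the state has law $\pi^+$.

It remains to count the moves in these final placements. Put $y_0=0$, $y_n=n$ and $g_j=y_j-y_{j-1}$. Then $|I_j|\ge\min(1,g_j/2,g_{j+1}/2)$. Given $y$, a final placement of dot $j$ therefore takes at most
$$
(g_j+g_{j+1}+10+s_j)\,(1+2/g_j+2/g_{j+1})
$$
expected moves. The $s_j$ are needed only for the mirror plow, where they are independent of $y$ and sum to at most $2n$.

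For $n\ge6$, the pair $(g_j,g_{j+1})$ has density at most $e^{-(g_j+g_{j+1})/2}$. With probability at least $1-1/n$ all $g_j\ge n^{-2}$, and the expected total on this event is $O(n\log n)$. Markov's inequality completes the proof. ∎

We now ration the demon's information.

**Theorem 2.** *For fixed $\beta\ge0$, we have $\tau_x(\beta)\le n^{\max(3-2\beta,\,1)+o(1)}$ uniformly in $x$. For fixed $\beta>0$ and the equally spaced start, $\tau_x(\beta)\le n^{\max(2-2\beta,\,1)+o(1)}$.*

*Proof.* The case $\beta=0$ is the upper bound of [15]. Otherwise fix $0<a<1$ and put
$$
m=\lceil n^{1-a}\rceil,\quad \ell=n/m,\quad A=\sqrt{\log n},\quad w=\lceil(\ell/A)^{1/3}\rceil,\quad B=\lfloor \ell/w\rfloor .
$$
Thus $B\sim Aw^2$ and $wB\le\ell$. The posts are now the dots with labels $\lfloor j\ell\rfloor$, and the dots with labels $\lfloor i\ell/w\rfloor$ are called *markers*. Consecutive markers are $B$ or $B+1$ gaps apart, and every $w$th marker is a post.

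To *stir* a run of $k$ gaps is to move its interior dots $O(k^3\log^2 n)$ times, with uniformly random choices read from a fresh part of the seed. By [14], the mixing time of the dots inside such a run is $O(k^3\log k)$ from any start. So, with a suitable constant, a stir leaves them within total variation distance $n^{-10}$ of uniform between the two end dots.

The next lemma places a post at nearly the Landauer price. Its idea, going back to Onsager and Machlup [12], is that the cheapest way to create a fluctuation is to run its relaxation backwards.

**Lemma 2.** *There is an absolute constant $C$ such that the following holds for each fixed $0<\theta\le\frac18$ and all large $n$. Suppose a post has a window of length $L>0$, and $\zeta$ is a point of the window at distance at least $\theta L$ from both ends.*

*Using $\ell^3n^{o(1)}$ moves of the dots between the two neighboring posts, the demon can bring the post within $L/w$ of $\zeta$, except with probability $n^{-5}$. If $L=\Theta(\ell)$, it can instead give the post any prescribed density bounded by 8 on the unit interval centered at $\zeta$, up to total variation error $n^{-5}$.*

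*For each seed, the number of schedules used, over all configurations, targets and densities, is at most $\exp\big(\ell(\log(1/\theta)+C)\big)$.*

*Proof.* We will use fewer than $n^2$ stirs, so at a cost of $n^{-8}$ we may treat them as perfect. Rescale the window to $[0,2w]$. For marker positions $0=X_0\le\dots\le X_{2w}=2w$, call $v_i=X_i-X_{i-1}$ the *spacings* and $d_i=v_{i+1}-v_i$ the *kinks*. The post is marker $w$.

Stir the whole window and call the marker positions $X$. By standard tail bounds for the Beta distribution, all spacings lie within $B^{-1/2}\log n$ of 1, except with probability $n^{-\omega(1)}$. If they do not, give up.

Define a target $Y$ with $Y_w=\zeta$ as follows. By symmetry suppose that $\rho:=\zeta/w\le1$, so that $2\theta\le\rho\le1$. Give $Y$ the spacings
$$
v_i=\rho,\qquad v_{w+i}=\rho+\frac{4(1-\rho)i}{w+1}\qquad(1\le i\le w).
$$
These lie in $[2\theta,4]$, and the kinks are at most $4/w$. Since $v_{w+i}\ge i/w$,
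$$
-\sum_{i=1}^{2w}\log v_i\le w\big(\log(1/\theta)+1\big). \tag{2}
$$

*A plan.* To *average* marker $i$ is to put it midway between its neighbors. This sets $d_i$ to zero and adds $d_i/2$ to each adjacent kink. Average in rounds, alternately all odd and all even markers. After the first round, the kinks vanish on one parity class and are at most twice their initial maximum, in absolute value, on the other. Each later round transports them by one step of simple random walk killed at $0$ and $2w$. That walk has expected lifetime at most $w^2$, so the largest kink at least halves every $2w^2$ rounds.

A fixed number $O(w^2\log\log n)$ of rounds therefore takes $X$ and $Y$ to configurations $X'$ and $Y'$ with all $|d_i|\le1/(4w)$, and hence with spacings in $[\frac12,\frac32]$. We plan to move one marker at a time, in three legs:

1. from $X$ to $X'$ by averaging;
2. from $X'$ to $Y'$ in $w^2$ sweeps, each shifting marker $i$ by $(Y'_i-X'_i)/w^2$ for every $i$;
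3. from $Y'$ to $Y$ by undoing the averaging of $Y$, step by step.

The plan has $S=O(w^3\log\log n)$ steps, and the order in which it visits the markers does not depend on $X$ or $\zeta$. Each shift in leg 2 has size at most $2/w$. It follows that all spacings stay in $[2\theta,4]$, and that just after each step the kink at the moved marker is $O(1/w)$.

Give a step at marker $i$ the *price*
$$
\kappa=-\log\frac{4v_iv_{i+1}}{(v_i+v_{i+1})^2}=O_\theta(w^{-2}),
$$
computed just after the step. Prices in leg 1 are zero. In leg 2 the spacings are at least $\frac14$, so the prices sum to $O(w)$ with an absolute constant. In leg 3 the two spacings are equal before each step, so the price is exactly the decrease in $\sum\log v_i$. This sum is at most 0 at $Y'$. By (2), the total price satisfies
$$
\sum\kappa\le w\big(\log(1/\theta)+O(1)\big). \tag{3}
$$

*Following the plan.* Put $\eta=B^{-1/2}$. At each step, the demon stirs the run between the two neighboring markers until the marker lands within $\eta$ of its planned position. Inductively, the neighbors are within $\eta$ of theirs.

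After a stir, the relative position $\mu\in[0,1]$ of the marker has a Beta law with both parameters in $\{B,B+1\}$. By Stirling's formula, its density satisfies
$$
b(\mu)\ge c\sqrt B\,\big(4\mu(1-\mu)\big)^B
$$
for an absolute $c>0$. The acceptable $\mu$ form an interval of length at least $\eta/5$. They lie within $O_\theta(\eta)$ of the planned ratio $v_i/(v_i+v_{i+1})=\frac12+O_\theta(1/w)$. In this range $\log(4\mu(1-\mu))$ has derivative $O_\theta(1/w)$, and $B\eta/w\sim\sqrt A$. So each stir succeeds with probability at least
$$
p:=\exp\big(-B\kappa-C_\theta\sqrt A\big)=n^{-o(1)} .
$$
Allow $\lceil p^{-1}\log^2n\rceil$ stirs, and give up if all fail. This happens with probability $n^{-\omega(1)}$. The whole procedure uses $\ell^3n^{o(1)}+SB^3n^{o(1)}=\ell^3n^{o(1)}$ moves.

*Counting schedules.* Given the seed, the schedule is determined by the numbers $N_1,\dots,N_S\le n$ of stirs used at the $S$ steps, or by an initial segment of them if the demon gives up. We have $S(\sqrt A+\log\log n)=o(\ell)$. So (3) gives $\prod N_t\le e^H$, where $H=\ell(\log(1/\theta)+O(1))$. The number of such sequences is at most
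$$
e^H\sum_{N_1,\dots,N_S\le n}\ \prod_t N_t^{-1}\le e^H(1+\log n)^S=e^{H+o(\ell)} .
$$

*Prescribing the law.* If $L=\Theta(\ell)$, the unit interval around $\zeta$ has rescaled length $\Theta(1/B)$, which is less than $\eta$. Once the plan is complete, the estimate above gives $b\ge\sqrt B\,n^{-o(1)}\ge1$ on this interval. Stir around the post again. If it lands in the interval, accept with probability $f/(8b)$, where $f$ is the prescribed density; otherwise repeat.

An accepted position has density $f$, and each stir is accepted with probability $\Omega(1/B)$. Allowing $B\log^3n$ stirs adds $\ell^{8/3}n^{o(1)}$ moves and multiplies the number of schedules by at most $n$. ∎

Now suppose we plow with unit cells, with no post starting to the left of its cell, and with
$$
\varepsilon\ell/2\le z_j-z_{j-1}\le2\ell\qquad(1\le j\le q+1) \tag{4}
$$
for a fixed $\varepsilon>0$. We make each placement by Lemma 2, aiming at the center of the target and using a separate part of the seed.

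By (1), an ordinary placement has a window of length at most $2^{r+2}e_{ij}$, so we may take $\theta=2^{-r-4}$. A final placement has $L=\Theta(\ell)$, and we may take $\theta$ depending only on $\varepsilon$ and $r$. Skipping a step is just one more possible schedule for that step. Hence each index $j$ uses $\ell^3n^{o(1)}$ moves and adds at most
$$
\ell\Big[\big(1+O(1/r)\big)\log(D/\ell)+O_{\varepsilon,r}(1)\Big] \tag{5}
$$
to the logarithm of the repertoire.

To choose the cells, draw $y$ from $\pi^+$ using the seed, with $y_0\in[-n/2,n/2)$. Let $I_j=[z_j-1,z_j)$ be the interval with integer ends that contains post $j$ of $y$. Call the cells *regular* if, for all $j$,
$$
2\ell/3\le z_j-z_{j-1}\le2\ell\quad\text{and}\quad|z_j-z_0-j\ell|\le\sqrt n\log n .
$$
They are regular with probability $1-o(1)$. If they are not, give up.

The posts of $y$ have joint density proportional to $\prod_{j=1}^m(p_j-p_{j-1})^{n_j-1}$, where $n_j\le\ell+1$ is the number of gaps between posts $j-1$ and $j$. On regular cells, its logarithmic derivative in each $p_j$ is at most 2 in absolute value. So, given the cells and any set of other posts, the conditional density of a post is at most $e^2<8$. In each final placement we prescribe this density, conditioning on the posts whose final placements have already been made.

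Let $p_j$ now be the starting positions of the posts. Translate the cells, and these laws with them, by $\min_j(p_j-z_j)$. Renumber the posts so that the minimum is attained at $j=0$. Then $p_0=z_0$, and no post is to the left of its cell. Plow posts $1,\dots,m-1$, give post $m$ its final placement, and stir each run between consecutive posts.

Given regular cells, the result is within $o(1)$ of a translate of $\pi^+(\,\cdot\mid\text{cells})$. Translation does not affect gaps, so the gaps are within $o(1)$ of $\pi$.

We have used $m\ell^3n^{o(1)}=n^{1+2a+o(1)}$ moves. We may take $D=n$ for any start, and $D=3\sqrt n\log n$ for the equally spaced one. Write $D=n^{\alpha+o(1)}$, with $\alpha=1$ or $\frac12$, and choose $a$ with $\max(\alpha-\beta,0)<a<\alpha$. For large fixed $r$, (5) shows that the repertoire is at most $n^{\beta n}$. Letting $a$ decrease to $\max(\alpha-\beta,0)$ proves the theorem. ∎

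The exponents in Theorem 2 and the order in Theorem 1 are best possible.

**Theorem 3.** *Fix $\beta\ge0$. For the coincident start, $\tau_x(\beta)\ge n^{3-2\beta-o(1)}$. Uniformly over all starts, $\tau_x(\beta)\ge n^{2-2\beta-o(1)}$, and $\tau_x(\infty)\ge\frac13n\log n$ for large $n$.*

*Proof.* We show that a fixed schedule is extremely unlikely to carry the dots far enough, and then sum over the repertoire.

Fix a schedule and a *block* of dots $0,\dots,K$, with gaps $1,\dots,K$, where $3\le K<n$. We attach to the block an auxiliary *leaky* chain on vectors $v\in[0,\infty)^K$. A move of an interior dot $k$ replaces $(v_k,v_{k+1})$ by $(\lambda s,(1-\lambda)s)$, where $s=v_k+v_{k+1}$. A move of dot $0$ sets $v_1=0$, and a move of dot $K$ sets $v_K=0$.

Over any time interval, the leaky chain acts by a nonnegative matrix $M$ that depends only on the $\lambda$'s of the interior dots. Let $\|M\|\le1$ be its largest column sum.

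**Lemma 3.** *Suppose that the arcs $[x_0,x_K]\subset\mathbb R$ occupied by the block at the beginning and end of a time interval are at distance $\Delta>0$ from each other. If the later arc has length $L$, then $\|M\|\le L/\Delta$.*

*Proof.* Think of gap length as mass traveling along paths. When interior dot $k$ moves, a path in gap $k$ or $k+1$ continues to gap $k$ with weight $\lambda$, and to gap $k+1$ with weight $1-\lambda$. When an end dot moves, the mass in the adjacent end gap exits. To recover the true gaps, we then inject the new length of that gap as fresh mass.

By symmetry, suppose that the later arc is to the left of the earlier one. The mass exiting on the right, minus the mass injected on the right, equals the decrease in $x_K$. That decrease is $\Delta$ plus the initial mass of the block. So the paths injected on the left that exit on the right have total weight at least $\Delta$.

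Take one such path, and a second path that starts in gap $i$ and never exits. The first is strictly to the left of the second when it is injected, and strictly to the right when it exits. So they take part in a common move. As in [4], exchange their continuations after the first common move.

This map is injective and preserves the product of the weights. It produces a path injected on the left that never exits, and a path from gap $i$ that exits on the right. Paths of these two kinds have total weight at most $L$ and at most 1. Hence $\Delta$ times the $i$th column sum is at most $L$. ∎

The next lemma is our form of Landauer's principle.

**Lemma 4.** *For every $0<\varepsilon<1$ there are $K_\varepsilon$ and $C_\varepsilon$ with the following property. If $K\ge K_\varepsilon$, $W\ge2$, and a fixed schedule makes $N$ moves of interior dots, then*
$$
\Pr\big(\|M\|\le1/W\big)\le\exp\Big(-(1-\varepsilon)K\log(W/2)+C_\varepsilon N/K^2\Big).
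$$

To prove it we follow the entropy of nested intervals. In the manner of Holley and Stroock [3], we bound the flow across a boundary by the square root of the entropy produced there. Write $h$ for differential entropy. The boundary estimate is as follows.

**Lemma 5.** *Let $s>0$ have $s$ and $\log s$ integrable, let $Z$ be a random vector, and let $\mu,\lambda$ be random variables in $[0,1]$. Put $\sigma=-h(\mu\mid s,Z)\in[0,\infty]$, and suppose that $-h(\lambda\mid s,Z)\le c<\infty$. Then*
$$
h(\mu s\mid Z)-h(\lambda s\mid Z)\le\min(1,2\sqrt\sigma)+2\sqrt c+2c .
$$

*Proof.* Let $U$ be an independent uniform variable on $[0,1]$. Given $Z$, the variable $Us$ has the nonincreasing density $g(t)=\mathbb E[s^{-1}1_{s\ge t}\mid Z]$. Put
$$
F(\xi)=\log\frac{g(\xi s)}{g(s)}\ge0 .
$$
Given $Z$ and $Us=t$, the probability that $s\ge t'$ is $g(t')/g(t)$ for $t'\ge t$. Hence $\Pr(e^{-F(U)}\le p)\le p$, so $F(U)$ is stochastically dominated by a standard exponential. Writing $\bar F=\mathbb EF(U)\le1$, we obtain
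$$
\log\mathbb Ee^{-tF(U)}\le-t\bar F+t^2\quad(t>0),\qquad
\log\mathbb Ee^{tF(U)}\le t\bar F+\frac{t^2}{1-t}\quad(0<t<1).
$$

The relative entropies of $(\mu,s,Z)$ and $(\lambda,s,Z)$ with respect to $(U,s,Z)$ are $\sigma$ and at most $c$. Apply the inequality $\mathbb E_QG\le \mathrm{KL}(Q\|P)+\log\mathbb E_Pe^G$ and optimize over $t$. Together with $F\ge0$, this gives
$$
\mathbb EF(\mu)\ge\bar F-\min(1,2\sqrt\sigma),\qquad \mathbb EF(\lambda)\le\bar F+2\sqrt c+c .
$$

The hypotheses on $s$ make $h(Us\mid Z)$ finite, and so $h_0:=-\mathbb E\log g(s)$ is finite. Since relative entropy is nonnegative,
$$
h(\mu s\mid Z)\le-\mathbb E\log g(\mu s)=h_0-\mathbb EF(\mu).
$$
By data processing, $(\lambda s,Z)$ has relative entropy at most $c$ with respect to $(Us,Z)$. Hence
$$
h(\lambda s\mid Z)\ge-\mathbb E\log g(\lambda s)-c=h_0-\mathbb EF(\lambda)-c .
$$
Subtracting proves the lemma. ∎

*Proof of Lemma 4.* Let the event have probability $e^{-c}>0$, and condition the values $\lambda_1,\dots,\lambda_N$ on it. Put $c_t=-h(\lambda_t\mid\lambda_1,\dots,\lambda_{t-1})\ge0$, so that $\sum_tc_t=c$.

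Start the leaky chain from independent standard exponentials, independent of the $\lambda$'s. The conditioned $\lambda$'s have a bounded joint density, so $v_2,\dots,v_{K-1}$ always have integrable logarithms. Put
$$
R=\lfloor\varepsilon K/4\rfloor,\qquad\Lambda_i=\{i+1,\dots,K-i\},\qquad\omega_i=\frac{2i}{R(R+1)},\qquad\Phi=\sum_{i=1}^R\omega_i\,h(v_{\Lambda_i}).
$$
The weights sum to 1. These entropies are bounded above because $v$ has finite mean, and the estimates below show inductively that they are finite.

Initially $h(v_{\Lambda_i})=|\Lambda_i|$. At the end the expected total mass is at most $K/W\le2|\Lambda_i|/W$. Independent exponentials maximize entropy for a given expected total, so then $h(v_{\Lambda_i})\le|\Lambda_i|(1-\log(W/2))$. Therefore $\Phi$ falls, in all, by at least
$$
(1-\varepsilon/2)K\log(W/2). \tag{6}
$$

Moves of the end dots do not affect $\Phi$. Consider the $t$th interior move, made by dot $k$. Put $j=\min(k,K-k)$, and let $s=v_k+v_{k+1}$ and $\mu=v_k/s$ before the move. Let $Z_i$ list the coordinates in $\Lambda_i$ other than $k$ and $k+1$, and put $\sigma_i=-h(\mu\mid s,Z_i)\ge0$. Since conditioning reduces entropy, $\sigma_i$ is nonincreasing in $i$, and $-h(\lambda_t\mid s,Z_i)\le c_t$. There are three cases.

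* If $i>j$, then $v_{\Lambda_i}$ does not change.
* If $i<j$, both updated coordinates lie in $\Lambda_i$. Before the move, $h(v_{\Lambda_i})=h(s,Z_i)+\mathbb E\log s+h(\mu\mid s,Z_i)$. After it the same formula holds with $\lambda_t$ in place of $\mu$. So this entropy falls by at most $c_t-\sigma_i$.
* If $i=j$, just one updated coordinate lies in $\Lambda_i$. Apply Lemma 5 to $\mu,\lambda_t$ or to $1-\mu,1-\lambda_t$. This entropy falls by at most $\min(1,2\sqrt{\sigma_j})+2\sqrt{c_t}+2c_t$.

For $2\le j\le R$, the terms involving the $\sigma_i$ contribute at most
$$
2\omega_j\sqrt{\sigma_j}-\sigma_j\sum_{i<j}\omega_i\le\frac{\omega_j^2}{\sum_{i<j}\omega_i}\le\frac8{R^2}
$$
to the fall in $\Phi$. For $j=1$ they contribute at most $\omega_1\le2/R^2$, and for $j>R$ at most 0. Since $\omega_j\le2/R$, the move lowers $\Phi$ by at most
$$
c_t+\frac8{R^2}+\frac{4(\sqrt{c_t}+c_t)}R\le\Big(1+\frac\varepsilon2\Big)c_t+\frac{24}{\varepsilon R^2},
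$$
provided $R\ge16/\varepsilon$. Summing over $t$ and comparing with (6) proves the lemma. ∎

We return to the circle. Given $T\ge n$ and $D\le n$, put
$$
K=\big\lceil\sqrt{T/n}\,\log n\big\rceil,\qquad J=\lfloor n/K\rfloor,\qquad W=\frac D{2K\log n}.
$$
In each application $W$ will exceed a fixed positive power of $n$. In particular, $J\to\infty$.

For $0\le j<J$, block $j$ consists of dots $jK,\dots,(j+1)K$. Call it *short* when its arc has length at most $K\log n$. At any given time, all but $o(J)$ blocks are short. Block $j$ makes a *leap* between two times if it is short at both and the two values of $x_{jK}$ differ by at least $D$.

Let $\nu_j\in\{0,1,2\}$ be the number of successive leaps made by block $j$, counted up to 2. By Lemma 3 and submultiplicativity, its matrix over the whole schedule has norm at most $W^{-\nu_j}$.

For a fixed schedule, the matrices of different blocks are independent. Apply Lemma 4, sum over the $3^J$ possible vectors $(\nu_j)$, and use $T/K^2\le n$. For each fixed $\nu>0$ we get
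$$
\Pr\Big(\sum_j\nu_j\ge\nu J\Big)\le\exp\big(-(\nu-o(1))\,n\log W\big), \tag{7}
$$
uniformly over starts and over schedules of length at most $T$.

To pass from schedules to strategies, give each dot its own stack of independent uniform variables, to be used in order. This does not change the law of the process. Whenever a strategy produces a particular schedule, its trajectory is that of the fixed schedule run on the same stacks. After conditioning on the seed, a union bound shows that (7) holds for strategies, with the right side multiplied by the repertoire.

Next we show that mixing forces most blocks to leap. Take $D=n^\alpha/\log n$, where $\alpha=1$ for the coincident start and $\alpha=\frac12$ for a general start $x$. Fix $\varepsilon>0$. Let $\mathcal A$ be the set of gap vectors of configurations $y$ for which fewer than $\varepsilon^2J^2$ ordered pairs $(j,j')$ satisfy
$$
\big|(y_{jK}-y_{j'K})-(x_{jK}-x_{j'K})\big|<2D. \tag{8}
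$$

Fix $\delta>0$ and suppose that $\delta n\le|j-j'|K\le(1-\delta)n$. Under $\pi$, the distance $|y_{jK}-y_{j'K}|$ is $n$ times a Beta variable. It has density $O_\delta(n^{-1/2})$ and exceeds $\delta n/2$ with probability $1-o(1)$. The first fact when $\alpha=\frac12$, and the second when $\alpha=1$, show that (8) has probability $o(1)$. The other pairs form a fraction $O(\delta)$ of the total, and $\delta$ is arbitrary. By Markov's inequality, $\pi(\mathcal A)\to1$.

If the final configuration $y$ has its gaps in $\mathcal A$, then fewer than $\varepsilon J$ indices satisfy $|y_{jK}-x_{jK}|<D$, since any two such indices satisfy (8). So at least $(1-\varepsilon-o(1))J$ blocks leap. By (7), a strategy with at most $T$ moves and repertoire $\mathcal R$ ends in $\mathcal A$ with probability at most
$$
\mathcal R\exp\big(-(1-\varepsilon-o(1))\,n\log W\big). \tag{9}
$$

Suppose $\beta<\alpha$, and take $T=n^\gamma$ with $1<\gamma<1+2(\alpha-\beta)$. Then $\log W\sim(\alpha-\frac{\gamma-1}2)\log n$. For small $\varepsilon$ and $\mathcal R\le n^{\beta n}$, the bound (9) tends to zero. Hence $\tau_x(\beta)\ge n^{1+2(\alpha-\beta)-o(1)}$.

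Finally take $T=\frac13n\log n$ and $\alpha=\frac12$, with no restriction on the strategy. Given the stacks, the final configuration depends only on how often each dot moves and on how the moves of each adjacent pair of dots are interleaved. These data form the *heap* of the schedule [16], and we may take the union bound over heaps instead of schedules.

There are $e^{O(n\log\log n)}$ choices for the move counts $N_k$, and then at most $\prod_k2^{N_k+N_{k+1}}\le4^T$ interleavings. So (9) holds with $\mathcal R=4^Te^{O(n\log\log n)}$. Here $\log W\sim\frac12\log n$, and $\frac13\log4<\frac12$. So for small $\varepsilon$ the bound again tends to zero. This proves the last assertion, which also covers the remaining cases $\beta\ge\alpha$. ∎

We can now put back the center of gravity. Dots cannot pass one another, so rotating them by a fraction $\vartheta$ of the circle forces about $\vartheta n$ of them to leap twice.

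**Theorem 4.** *Fix $1<\gamma<3$ and $\beta\ge0$, and put $\beta_0=(3-\gamma)/2$. Start from equally spaced dots. Over strategies with $\lfloor n^\gamma\rfloor$ moves and repertoire at most $n^{\beta n}$, the infimum of the total variation distance between the final unreduced state and $\pi^+$ converges to*
$$
\begin{cases}
1,&\beta\le\beta_0,\\
3-2\beta/\beta_0,&\beta_0\le\beta\le\frac32\beta_0,\\
0,&\beta\ge\frac32\beta_0 .
\end{cases}
$$

*Proof.* For the lower bound we may assume $\beta<\frac32\beta_0$. Fix $0<\vartheta<\frac12$ with $(1+\vartheta)\beta_0>\beta$. Take $T=n^\gamma$ and $D=n/\log n$, so that $\log W\sim\beta_0\log n$.

Let $\mathcal A^+$ consist of the states $y$ in which $|y_k-y_0-k|\le D$ for all $k$, and $y_0$ is at distance at least $\vartheta n+3D$ from $n\mathbb Z$. Then $\pi^+(\mathcal A^+)\to1-2\vartheta$.

Suppose the dots end in $\mathcal A^+$. All of them have then been displaced by at least $\vartheta n+2D$ in the same direction, say to the right. So all but $o(J)$ blocks leap at least once.

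Consider the first time at which some dot $k$ has displacement at least $\vartheta n$. For $1\le i\le\vartheta n-D$, dot $k+i$ lies to the right of dot $k$, so its displacement at that time is between $D$ and $\vartheta n$. Every block that begins with one of these dots, and is short at the start, at that time and at the end, leaps twice. Hence $\sum_j\nu_j\ge(1+\vartheta-o(1))J$.

By (7), multiplied by the repertoire, this has probability $o(1)$. The distance is therefore at least $1-2\vartheta-o(1)$. Now let $\vartheta$ decrease to $\max(\beta/\beta_0-1,0)$.

For the upper bound we may assume $\beta>\beta_0$. Fix $0<\vartheta\le\frac12$ with $(1+\vartheta)\beta_0<\beta$, and a small $\varepsilon>0$. Use the posts of Theorem 2, with $a$ slightly less than $(\gamma-1)/2$. Draw the cells as in that proof, but do not translate them, and call their right ends $z_j^*$.

Give up unless the cells are regular and $\varepsilon n\le|z_0^*|\le\vartheta n$. We give up with probability $1-2\vartheta+2\varepsilon+o(1)$. Suppose that $z_0^*<0$; the other case is the mirror image.

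We let the plow make more than one lap. Put
$$
z_j=\max(z_j^*,\ \varepsilon\ell j),\qquad I_j=[z_j-1,z_j],
$$
and let $m'$ be the last index with $z^*_{m'}\le\varepsilon\ell m'$. The increments of $z_j$ lie in $[\varepsilon\ell,2\ell]$, we have $z_0=0=p_0$, and regularity gives
$$
m'\le\frac{\vartheta+o(1)}{1-\varepsilon}\,m .
$$
Plow the indices $1,\dots,q$, where $q=m+m'$, with $D=n$. Index $j+m$ denotes the copy of post $j$ one circumference to the right. Thus posts $1,\dots,m'$ are first parked in temporary cells, and reach their true cells on the second lap.

Index $j$ is placed only in passes $i$ with $j-\log_2n<ri\le j+r$. Since $m$ is a power of $n$, the work at and next to index $j$ is over before the work at and next to index $j+m$ begins. So Lemma 1 applies, with each index $j>m$ starting in $I_{j-m}+n$. In particular, the end post $q+1$ lies in $I_{q+1}$, so (4) holds.

No index starts to the left of its cell. For $j\le m$ this follows from regularity and $z_0^*\le-\varepsilon n$. For $j>m$ it follows from $z_{j-m}+n\ge z_j^*=z_j$.

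Use the uniform density in the temporary cells. For the indices $m'+1,\dots,m'+m$, prescribe the successive conditional densities as before, and finish by stirring between consecutive posts. Given the true cells, the result is within $o(1)$ of $\pi^+(\,\cdot\mid\text{cells})$. The distance from $\pi^+$ is therefore at most $1-2\vartheta+2\varepsilon+o(1)$.

We have used $n^{1+2a+o(1)}<n^\gamma$ moves. By (5), the logarithm of the repertoire is at most
$$
\Big(1+\frac\vartheta{1-\varepsilon}+o(1)\Big)\big(1+O(1/r)\big)(1-a)\,n\log n .
$$
This is less than $\beta n\log n$ when $\varepsilon$ is small, $r$ is large and $1-a$ is close to $\beta_0$. Letting $\varepsilon\to0$ and then letting $\vartheta$ increase to $\min(\beta/\beta_0-1,\frac12)$ completes the proof. ∎

The lower bounds use only the number of schedules or heaps available, so they hold even for a demon who reads all the stacks in advance. We have not determined the $n^{o(1)}$ factors, nor whether $\sup_x\tau_x(\infty)/(n\log n)$ converges.
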